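\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wb}{W_N^{\mathrm{best}}}
\newcommand{\Wl}{W_N^{\mathrm{last}}}

\title{The Limits of Parameter Selection for Douglas-Rachford Splitting with One Smooth Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douglas-Rachford splitting minimizes a sum of two convex functions at a speed governed by a step size $\alpha$ and a relaxation parameter $\lambda$. When the first function is $L_f$-smooth, the analysis of Seidman, Fazlyab, Preciado and Pappas certifies at best an objective error of order $L_fR^2/N$ after $N$ iterations. Here $R$ is the initial distance to a fixed point, whose location may depend on $\alpha$. We determine how far this guarantee can be improved. With constant parameters chosen from $N$ and $L_f$, the last iterate has error at most $(1+o(1))L_fR^2\log N/(16N^2)$. No constant step size and no predetermined relaxation schedule in $(0,2]$ gives a smaller leading constant in the worst case, even for the best iterate. The logarithm comes from a transient which, for fixed $\lambda\in(0,2)$ and large $\alpha L_f$, ends sharply at $\lambda N\sim\alpha L_f\log(\alpha L_f)$. We also find the optimal order of the error when the initial primal and dual errors are bounded separately.
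\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ur} subject is the composite problem
\begin{align}\label{eq:prob}
\mathrm{minimize}_{x\in\R^d}\ \{F(x)=f(x)+g(x)\},
\end{align}
where $f$ is convex with an $L_f$-Lipschitz gradient, $g$ is convex, closed and proper (c.c.p.), and $F$ has a minimizer $y_\star$ with value $F_\star$. Given a step size $\alpha>0$ and relaxation parameters $\lambda_k>0$, Douglas-Rachford splitting (DRS) generates
\begin{subequations}\label{eq:DRS}
\begin{align}
y_k&=\prox_{\alpha f}(x_k),\\
z_k&=\prox_{\alpha g}(2y_k-x_k),\\
x_{k+1}&=x_k+\lambda_k(z_k-y_k).
\end{align}
\end{subequations}
The state $x_\star=y_\star+\alpha\nabla f(y_\star)$ is a fixed point, and we write $R=\|x_0-x_\star\|$. We ask how small the worst case of $(F(z_k)-F_\star)/R^2$ can be made within $N$ updates by the choice of $\alpha$ and $\lambda_k$ alone.

The method goes back to \cite{DR}, and its basic convergence theory to \cite{LM,EB}. Seidman, Fazlyab, Preciado and Pappas \cite{SFPP} treat it as a feedback system and select its parameters through a matrix inequality. For $\lambda_k=\lambda\in(0,2)$, their Theorems 2 and 5 give
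\begin{align}\label{eq:source}
\min_{0\le k\le N}F(z_k)-F_\star\le\frac{R^2}{\theta\,(N+1)},
\end{align}
where $\theta=2\lambda\alpha(1+t-\sqrt{1+t^2})$ and $t=(2-\lambda)/(\alpha L_f)$. As $\alpha$ grows, $\theta$ increases to $2\lambda(2-\lambda)/L_f$. Thus \eqref{eq:source} favors $\lambda=1$ and $\alpha\to\infty$, and it never goes below $L_fR^2/(2N+2)$.

The sharper results that we know of concern small steps. For $\lambda=1$ and $\alpha L_f$ below about $1.247$, Davis and Yin \cite{DY} prove that the last objective error is $o(1/N)$ and the squared residual is $o(1/N^2)$. Abbaszadehpeivasti and Zamani \cite{AZ} conjecture that the worst last-iterate error is
\begin{align}\label{eq:formula}
\frac{R^2}{4\alpha(1+\lambda N)}
\end{align}
for $\alpha L_f<2\sqrt2-1$ and $\lambda<(1+\sqrt5)/2$. Liu and Hu \cite{LH} prove this for $15/16\le\lambda\le25/16$, and extend it to $\alpha L_f\le15/7$ when $\lambda=1$ and $N\ge1$. In these ranges \eqref{eq:formula} is still at least of order $L_fR^2/N$. Faster rates have been obtained with momentum when $f$ is quadratic \cite{PSB}, with varying steps when one term is strongly convex \cite{CP}, and with a tuned constant step when $f$ is both smooth and strongly convex \cite{GB}.

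\emph{Our Contribution:} We show that the best worst-case error obtainable with a constant step size and predetermined $\lambda_k\in(0,2]$ is
\begin{align}\label{eq:main}
(1+o(1))\,\frac{L_fR^2\log N}{16N^2},
\end{align}
for the last iterate and for the best iterate alike (Theorem~\ref{thm:opt}). It is attained with $\alpha\sim2N/(L_f\log N)$ and a constant $\lambda$ slightly below $2$. So \eqref{eq:source} can be improved by a factor of order $N/\log N$, without momentum or strong convexity, and within this family no further.

The reason is a sharp transition. For fixed $\lambda\in(0,2)$ and large $\alpha L_f$, formula \eqref{eq:formula} is asymptotically correct once $\lambda N$ exceeds $\alpha L_f\log(\alpha L_f)$ by any fixed factor. If $\lambda N$ falls short of this value by a fixed factor, the formula is wrong by an unbounded factor (Theorem~\ref{thm:cutoff}). The word ``asymptotically'' is needed. For $\lambda=1$ we construct an example showing that \eqref{eq:formula} can be exact only if $\alpha L_f=O(N^{2/3})$, which is far below the optimal step (Theorem~\ref{thm:turn}).

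Since $x_\star$ depends on $\alpha$, a large step can enlarge $R$. This does not happen when $\nabla f(y_\star)=0$, as in constrained least squares with zero residual. In general, if the initial primal and dual errors are at most $D$ and $U$, we show that the optimally tuned error has order $DU/N+L_fD^2\log N/N^2$ (Theorem~\ref{thm:DU}).

\section{Preliminaries}

Norms are Euclidean and logarithms are natural. The indicator function of a set $C$ is $\mathrm 1_C$, the conjugate of $f$ is $f^*$, and $\prox_{\alpha f}(x)$ is the minimizer of $f(y)+\|y-x\|^2/(2\alpha)$. The class of convex functions on $\R^d$ with $L$-Lipschitz gradient is $\mathcal F(0,L)$. If $f\in\mathcal F(0,L)$, $u=\nabla f(y)$ and $u'=\nabla f(y')$, then for every $\eta$ \cite[Thm.~18.15]{BC},
\begin{subequations}
\begin{align}
f(y')&\le f(y)+\ip{u}{y'-y}+\tfrac L2\|y'-y\|^2,\label{eq:descent}\\
\|u'-u\|^2&\le L\ip{u'-u}{y'-y},\label{eq:coco}\\
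f^*(u+\eta)&\ge f^*(u)+\ip{y}{\eta}+\tfrac1{2L}\|\eta\|^2.\label{eq:conj}
\end{align}
\end{subequations}
We use two more standard facts from \cite{BC}. The proximal map of a c.c.p.\ function and its reflection $2\,\prox-I$ are nonexpansive. A maximal monotone operator that is strongly monotone has a zero.

\begin{definition}[Worst-Case Errors]\normalfont
Fix $L_f>0$, $N\ge1$, $\alpha$ and $\lambda_0,\dots,\lambda_{N-1}$. Let
\begin{align*}
\Wb&=\sup\ \min_{0\le k\le N}[F(z_k)-F_\star],\\
\Wl&=\sup\ [F(z_N)-F_\star].
\end{align*}
The suprema are over all dimensions, all $f\in\mathcal F(0,L_f)$ and c.c.p.\ $g$, all minimizers $y_\star$, and all $x_0$ with $R\le1$.
\end{definition}

Clearly $\Wb\le\Wl$. Replacing $(f,g,x_0)$ by $(t^2f(\cdot/t),t^2g(\cdot/t),tx_0)$ multiplies the iterates by $t$, so at radius $R$ both worst cases are multiplied by $R^2$. Throughout the paper,
\[
\ell=\alpha L_f .
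\]

\section{Analysis of Douglas-Rachford Splitting via Two Lyapunov Functions}

In this section $\lambda_k=\lambda\in(0,2)$ and $\alpha>0$ is arbitrary. The quadratic constraints in \cite{SFPP} compare each iterate with the fixed point. We also compare it with the next iterate, which controls the residual, and with a moving saddle point, which controls the objective.

\subsection{The Normalized System}\label{sec:norm}

Replace $f$ and $g$ by
\begin{align*}
y&\mapsto\alpha[f(y_\star+y)-f(y_\star)-\ip{\nabla f(y_\star)}{y}],\\
z&\mapsto\alpha[g(y_\star+z)-g(y_\star)+\ip{\nabla f(y_\star)}{z}].
\end{align*}
By the proximal optimality conditions, $x_k-x_\star$, $y_k-y_\star$ and $z_k-y_\star$ are the DRS iterates of the new pair with step size one. In all proofs of this section and the next we therefore take the step size to be one and assume
\begin{align}\label{eq:normal}
f\in\mathcal F(0,\ell),\quad f,g\ge0,\quad f(0)=g(0)=0,
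\end{align}
with $x_\star=0$. Objective errors are divided by $\alpha$ at the end. Conversely, any pair satisfying \eqref{eq:normal} gives an admissible instance $(f/\alpha,g/\alpha)$.

Let $\phi_k=z_k-y_k$ be the feedback signal and put $r_k=\|\phi_k\|^2$. Then
\begin{align*}
u_k&:=x_k-y_k=\nabla f(y_k),\\
v_k&:=-u_k-\phi_k\in\partial g(z_k).
\end{align*}
Define the Lagrangian $\cL(z,u)=g(z)+\ip uz-f^*(u)$ on $\mathrm{dom}\,g\times\mathrm{dom}\,f^*$, and set
\[
\cL_k=\cL(z_k,u_k)=g(z_k)+f(y_k)+\ip{u_k}{\phi_k}.
\]
Since $v_k\in\partial g(z_k)$ and $y_k\in\partial f^*(u_k)$,
\begin{subequations}\label{eq:tan}
\begin{align}
\cL(z,u_k)&\ge\cL_k-\ip{\phi_k}{z-z_k},\label{eq:tanz}\\
\cL(z_k,u)&\le\cL_k+\ip{\phi_k}{u-u_k}.\label{eq:tanu}
\end{align}
\end{subequations}
Convexity gives
\[
f(y_k)+g(z_k)\le\ip{u_k}{y_k}+\ip{v_k}{z_k}=-\ip{\phi_k}{x_k+\phi_k}.
\]
Expanding $\|x_k+\lambda\phi_k\|^2$ then yields the familiar inequality
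\begin{align}\label{eq:fejer}
\|x_{k+1}\|^2\le{}&\|x_k\|^2-\lambda(2-\lambda)r_k\nonumber\\
&-2\lambda[f(y_k)+g(z_k)].
\end{align}
In particular $\|z_k\|\le\|2y_k-x_k\|\le\|x_k\|\le R$. Finally,
\begin{align}\label{eq:sandwich}
F(z_k)-\tfrac\ell2r_k\le\cL_k\le R\sqrt{r_k}.
\end{align}
The left inequality is \eqref{eq:descent}. The right one is \eqref{eq:tanz} at $z=0$, because $\cL(0,u_k)=-f^*(u_k)\le0$.

\subsection{A Certificate for the Residual}

Our first Lyapunov function is
\begin{align}\label{eq:V}
V_k=\cL_k+Kr_k,\qquad K=\ell+\frac3{2-\lambda}.
\end{align}
With $1/2$ in place of $K$, this is the Douglas-Rachford envelope of \cite{PSB}. The idea of restoring monotonicity by adding squared increments appears in \cite{DY} for small steps. For us it is essential that the coefficient of $\ell$ in $K$ is exactly one.

\begin{lemma}\label{lem:V}
For all $k\ge0$ we have $r_{k+1}\le r_k$ and $V_{k+1}\le V_k-\lambda r_k$.
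\end{lemma}
\begin{IEEEproof}
Let $\Delta$ denote the increment from $k$ to $k+1$, so that $\Delta y+\Delta u=\lambda\phi_k$. Put $S=\ip{\Delta y}{\Delta u}$. By \eqref{eq:coco}, $\|\Delta u\|^2\le\ell S$. Monotonicity of $\partial g$ gives
\[
S\le S+\ip{\Delta z}{\Delta v}=-\ip{\Delta\phi}{\lambda\phi_k+\Delta\phi}.
\]
Since $\Delta r=2\ip{\phi_k}{\Delta\phi}+\|\Delta\phi\|^2$, this reads
\begin{align}\label{eq:AB}
A+B\le-\Delta r,\quad A=\tfrac2\lambda S,\quad B=\tfrac{2-\lambda}\lambda\|\Delta\phi\|^2.
\end{align}
As $A,B\ge0$, the first claim follows.

Next bound $\cL(z_k,u_{k+1})$ from below by \eqref{eq:tanz} at index $k+1$, and from above by \eqref{eq:tanu} at index $k$. With $\Delta z=\lambda\phi_k+\Delta\phi-\Delta u$, we obtain
\begin{align*}
\Delta\cL&\le\ip{\phi_k}{\Delta u}-\ip{\phi_{k+1}}{\Delta z}\\
&=-\lambda r_k-\tfrac{1+\lambda}2\Delta r+\tfrac{\lambda-1}2\|\Delta\phi\|^2\\
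&\quad+2\ip{\phi_k}{\Delta u}+\ip{\Delta\phi}{\Delta u}.
\end{align*}
The last two terms satisfy
\begin{align*}
2\ip{\phi_k}{\Delta u}&=\tfrac2\lambda(S+\|\Delta u\|^2)\le(\ell+1)A,\\
\ip{\Delta\phi}{\Delta u}&\le\ell B+\tfrac{\lambda\|\Delta u\|^2}{4\ell(2-\lambda)}\le\ell B+\tfrac{\lambda^2}{8(2-\lambda)}A,
\end{align*}
where the second line uses Young's inequality. Hence
\begin{align*}
\Delta\cL+\lambda r_k\le{}&-\tfrac{1+\lambda}2\Delta r+\Big(\ell+1+\tfrac{\lambda^2}{8(2-\lambda)}\Big)A\\
&+\Big(\ell+\tfrac{\lambda(\lambda-1)}{2(2-\lambda)}\Big)B.
\end{align*}
Adding $(1+\lambda)/2$ to the coefficients of $A$ and $B$ gives
\[
\ell+\frac{3-\lambda/2-3\lambda^2/8}{2-\lambda}\quad\text{and}\quad\ell+\frac1{2-\lambda}.
\]
Both are at most $K$, so \eqref{eq:AB} gives $\Delta\cL+\lambda r_k\le-K\Delta r$.
\end{IEEEproof}

Together with \eqref{eq:sandwich}, the lemma forces $V_k$ to decay geometrically at first and like $1/k$ afterwards. The length of the first phase is measured by
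\begin{align}\label{eq:tau}
\tau=K\Big(2+\log\frac K{2-\lambda}\Big).
\end{align}
Note that $\tau>K$, because $K/(2-\lambda)>3/4$.

\begin{theorem}\label{thm:res}
Let $\alpha>0$, $\lambda_k=\lambda\in(0,2)$ and $\lambda N>\tau$. Then the iterates \eqref{eq:DRS} for problem \eqref{eq:prob} satisfy
\begin{align*}
F(z_N)-F_\star&\le\frac{6R^2}{\alpha(\lambda N-\tau)},\\
\|z_N-y_N\|^2&\le\frac{24R^2}{(\lambda N-\tau)^2}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The case $R=0$ is trivial, so scale to $R=1$. Let $\psi(r)=\sqrt r+Kr$. By \eqref{eq:sandwich}, $0\le F(z_k)\le V_k\le\psi(r_k)$. We claim that
\begin{align}\label{eq:Vn}
V_n\le6/(\lambda n-\tau)\quad\text{whenever }\lambda n>\tau,
\end{align}
which gives the first bound.

We may assume $V_n>0$. For $k\le n$ define $\rho_k\in(0,r_k]$ by $\psi(\rho_k)=V_k$. Lemma~\ref{lem:V} gives $\lambda\rho_k\le\psi(\rho_k)-\psi(\rho_{k+1})$ for $k<n$. Therefore
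\[
\lambda\le\int_{\rho_{k+1}}^{\rho_k}\frac{\psi'(\rho)}\rho\,d\rho=G(\rho_{k+1})-G(\rho_k),
\]
where $G(\rho)=\rho^{-1/2}-K\log\rho$. Let $m=\lfloor K/\lambda\rfloor\le n$. By \eqref{eq:fejer} and the monotonicity of $r_k$,
\[
\rho_m\le r_m\le\frac1{\lambda(2-\lambda)(m+1)}\le\frac1{(2-\lambda)K}.
\]
Sum the increments of $G$ from $m$ to $n$ and write $a=\rho_n^{-1/2}$. This gives
\[
a+2K\log a\ge K\log((2-\lambda)K)+\lambda n-K,
\]
that is, $a+2K\log(a/K)\ge\lambda n-\tau+K$. Since $\log t\le t-1$, we get $a\ge K+(\lambda n-\tau)/3$. Then $V_n=1/a+K/a^2\le2/a$, which proves \eqref{eq:Vn}.

For the second bound take $j=\lfloor(\lambda N-\tau)/(2\lambda)\rfloor$ and $n=N-j$. By Lemma~\ref{lem:V} and $V_{N+1}\ge0$,
\[
\lambda(j+1)r_N\le\lambda\sum_{k=n}^Nr_k\le V_n.
\]
Both $\lambda(j+1)$ and $\lambda n-\tau$ are at least $(\lambda N-\tau)/2$, so \eqref{eq:Vn} finishes the proof.
\end{IEEEproof}

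\subsection{A Certificate for the Objective}

Theorem~\ref{thm:res} is enough for the order in \eqref{eq:main}. For the constant we must also count the progress made during the transient. For $s>\ell$ define
\begin{align}\label{eq:Phi}
\Phi_s(x)=\inf_c\,\sup_b\Big\{\cL(c,b)+\frac1{2s}\|x-c-b\|^2\Big\}.
\end{align}
We will let $s$ decrease along the run. This is a saddle-point version of the moving comparison point of Zamani and Glineur \cite{ZG}, which Liu and Hu \cite{LH} apply to DRS with $b=\nabla f(c)$. Maximizing over $b$ instead is what allows large steps here.

The function in braces is strongly convex in $c$, strongly concave in $b$ by \eqref{eq:conj}, and bilinearly coupled. Its saddle operator is thus maximal and strongly monotone, and a saddle point $(c,b)$ exists. With $p=(x-c-b)/s$, it satisfies
\begin{align}\label{eq:saddle}
p-b\in\partial g(c),\qquad b=\nabla f(c-p),
\end{align}
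and $\Phi_s(x)=\cL(c,b)+\frac s2\|p\|^2$. We will use the identity
\begin{align}\label{eq:quad}
\max_\eta\Big\{\frac{\|x-\eta\|^2}{2s}-\frac{\|\eta\|^2}{2\ell}\Big\}=\frac{\|x\|^2}{2(s-\ell)}.
\end{align}
Along the iterates,
\begin{align}\label{eq:ends}
\cL_k-\Big(\frac s2-1\Big)r_k\le\Phi_s(x_k)\le\frac{\|x_k\|^2}{2(s-\ell)}.
\end{align}
For the left inequality, take $b=u_k$, apply \eqref{eq:tanz}, and minimize over $c$. For the right one, take $c=0$ and use $f^*(b)\ge\|b\|^2/(2\ell)$ and \eqref{eq:quad}.

\begin{lemma}\label{lem:Phi}
Let $\sigma\ge2(\ell+1)/(2-\lambda)$ and $\nu=\lambda\sigma/(\sigma+\lambda)$. Put $s'=\ell+\sigma$ and $s=s'+\lambda+\nu$. Then $\Phi_{s'}(x_{k+1})\le\Phi_s(x_k)$ for all $k\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $c,b,p$ be as in \eqref{eq:saddle} for $\Phi_s(x_k)$. Put $\delta=u_k-b$ and $q=p+\phi_k$. Then
\begin{align*}
y_k-(c-p)&=(s+1)p-\delta,\\
z_k-c&=(s-1)p+q-\delta,\\
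v_k-(p-b)&=-(q+\delta).
\end{align*}
The first identity and \eqref{eq:coco} give $(s+1)\ip p\delta\ge(1+1/\ell)\|\delta\|^2$. Since $s\ge2\ell+1$, it follows that $(s-1)\ip p\delta\ge\|\delta\|^2$. The other two identities and monotonicity of $\partial g$ give
\[
(s-1)\ip pq+\|q\|^2+(s-1)\ip p\delta-\|\delta\|^2\le0.
\]
Consequently,
\begin{align}\label{eq:key}
(s-1)\ip pq+\|q\|^2\le0.
\end{align}

To bound $\Phi_{s'}(x_{k+1})$, keep the same $c$ and write the dual variable as $b+\eta$. By \eqref{eq:conj} and \eqref{eq:saddle},
\[
\cL(c,b+\eta)\le\cL(c,b)+\ip p\eta-\|\eta\|^2/(2\ell).
\]
Also $x_{k+1}-c-b=s'p+\omega$, where $\omega=\nu p+\lambda q$. When we expand $\|s'p+\omega-\eta\|^2/(2s')$, the terms $\ip p\eta$ cancel, and \eqref{eq:quad} gives
\[
\Phi_{s'}(x_{k+1})\le\cL(c,b)+\frac{s'}2\|p\|^2+\ip p\omega+\frac{\|\omega\|^2}{2\sigma}.
\]
Hence $2\sigma[\Phi_{s'}(x_{k+1})-\Phi_s(x_k)]$ is at most
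\[
[\nu^2-\sigma(\lambda-\nu)]\|p\|^2+\lambda\big[2(\sigma+\nu)\ip pq+\lambda\|q\|^2\big].
\]
The first bracket equals $\nu^2-\lambda\nu\le0$. The second is nonpositive by \eqref{eq:key}, provided $2(\sigma+\nu)\ge\lambda(s-1)$. This condition is $(2-\lambda)(\sigma+\nu)\ge\lambda(\ell+\lambda-1)$, which follows from the assumption on $\sigma$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $\lambda_k=\lambda\in(0,2)$ and $\lambda N>\tau$. Then
\begin{align}\label{eq:upper}
\Wl\le\frac1{4\alpha(1+\lambda N)}+\frac{24M}{\alpha(\lambda N-\tau)^2},
\end{align}
where $M=\ell+(\ell+1)/(2-\lambda)+\log(1+\lambda N)$.
\end{theorem}
\begin{IEEEproof}
Define, backwards in time,
\begin{align*}
\sigma_N&=\frac{2(\ell+1)}{2-\lambda}+2+2\log(1+\lambda N),\\
\sigma_k&=\sigma_{k+1}+2\lambda-\frac{\lambda^2}{\sigma_{k+1}+\lambda}.
\end{align*}
Each backward step adds at least $\lambda$. By Lemma~\ref{lem:Phi} with $\sigma=\sigma_{k+1}$, the sequence $\Phi_{\ell+\sigma_k}(x_k)$ is nonincreasing. Moreover,
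\[
\sum_{k=0}^{N-1}\frac{\lambda^2}{\sigma_{k+1}+\lambda}\le\sum_{i=1}^N\frac{\lambda^2}{1+\lambda i}\le2\log(1+\lambda N),
\]
so $\sigma_0\ge2(1+\lambda N)$. Now \eqref{eq:sandwich} and \eqref{eq:ends} give
\begin{align*}
F(z_N)&\le\Phi_{\ell+\sigma_N}(x_N)+(\ell+\sigma_N/2-1)r_N\\
&\le\frac{R^2}{2\sigma_0}+Mr_N\le\frac{R^2}{4(1+\lambda N)}+Mr_N.
\end{align*}
It remains to bound $r_N$ by Theorem~\ref{thm:res}.
\end{IEEEproof}

\section{Lower Bounds via Explicit Examples}

We give three examples, each in the form \eqref{eq:normal}. The first penalizes small steps and the second penalizes large steps. The third shows that the last term of \eqref{eq:upper} cannot be deleted. Write $\Lambda=\sum_{k=0}^{N-1}\lambda_k$.

\subsubsection{Example 1: Slow drift}
This example is known \cite{THG,LH}, and we recall it for completeness.

\begin{lemma}\label{lem:drift}
For all $\alpha>0$ and $\lambda_k>0$, we have $\Wb\ge1/(4\alpha(1+\Lambda))$.
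\end{lemma}
\begin{IEEEproof}
On $\R$ take $f=0$, $g(z)=\epsilon|z|$ with $\epsilon=1/(2+2\Lambda)$, and $x_0=1$. For $k\le N$, $z_k=1-\epsilon(1+\sum_{i<k}\lambda_i)\ge1/2$. Hence $F(z_k)\ge\epsilon/2$.
\end{IEEEproof}

\subsubsection{Example 2: Damped rotation}
Liu and Hu \cite{LH} use a quadratic and a line in the plane to violate \eqref{eq:formula} in one step. Over many steps the objective of such a pair oscillates, so its best iterate may be very good. We remove the oscillation by running two copies out of phase.

\begin{theorem}\label{thm:rot}
Let $\ell\ge3$, $1\le N\le\ell^2-1$ and $\lambda_k\in(0,2]$. Then
\[
\Wb\ge\frac{L_f}{33(N+1)}\exp\Big(-\frac\Lambda{\ell-1}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Work in $\mathbb C^2\cong\R^4$. Let $f(w,h)=\frac\ell2|h|^2$, and let $g$ be the indicator of the complex line spanned by $(\cos\vartheta,\sin\vartheta)$, where
\[
\sin^2\vartheta=\beta:=\frac{\ell-1}{\ell(N+1)}\le\frac12.
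\]
With $\gamma=(\ell-1)/(\ell+1)$, the two reflections are
\[
J_f=\begin{bmatrix}1&0\\0&-\gamma\end{bmatrix},\qquad
J_g=\begin{bmatrix}\cos2\vartheta&\sin2\vartheta\\\sin2\vartheta&-\cos2\vartheta\end{bmatrix},
\]
and $x_{k+1}=(1-\lambda_k/2)x_k+(\lambda_k/2)J_gJ_fx_k$. The matrix $J_gJ_f$ has determinant $\gamma$ and trace $(1+\gamma)\cos2\vartheta$. Its eigenvalues are nonreal exactly when $\sin^22\vartheta>\ell^{-2}$. This holds because
\[
\sin^22\vartheta=4\beta(1-\beta)\ge2\beta\ge\frac4{3(N+1)}.
\]

Let $x_0$ be a unit eigenvector, with eigenvalue $\mu$. Then every $x_k$ is a multiple of $x_0$, and
\begin{align*}
\frac{\|x_{k+1}\|^2}{\|x_k\|^2}&=1-\frac{\lambda_k}{\ell+1}-\lambda_k(2-\lambda_k)\frac{\ell\beta}{\ell+1}\\
&\ge\Big(1-\frac{\lambda_k}{\ell+1}\Big)\Big(1-\frac1{N+1}\Big).
\end{align*}
Using $1-t\ge\exp(-t/(1-t))$ on both factors, we get $\|x_k\|^2\ge\exp(-1-\Lambda/(\ell-1))$ for $k\le N$.

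Put $a=J_fx_k$, so that $z_k$ is the projection of $a$ on the line and $J_ga=\mu x_k$. Then $\|a\|^2=|\mu|^2\|x_k\|^2=\gamma\|x_k\|^2$. With $^{\mathsf H}$ denoting the conjugate transpose,
\[
2\|z_k\|^2-\|a\|^2=a^{\mathsf H}J_ga=\mu\,x_k^{\mathsf H}J_fx_k.
\]
The left side and $x_k^{\mathsf H}J_fx_k$ are real while $\mu$ is not, so both vanish. Therefore
\[
F(z_k)=\frac{\ell\beta}2\|z_k\|^2=\frac{(\ell-1)^2\|x_k\|^2}{4(\ell+1)(N+1)}\ge\frac{\ell\,\|x_k\|^2}{12(N+1)}.
\]
The claim follows from $12\exp(1)<33$.
\end{IEEEproof}

\begin{remark}
In the limit $\alpha\to\infty$ with $\lambda=1$, which \eqref{eq:source} favors, Theorem~\ref{thm:rot} shows that \eqref{eq:source} is tight up to a factor $33/2$. A better order therefore requires a different step size.
\end{remark}

\subsubsection{Example 3: A quarter turn}
If the line is replaced by a half-plane, the rotation can stop after a quarter turn. It then converts dual error into primal error with little loss, and a linear term can more than repay that loss.

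\begin{theorem}\label{thm:turn}
Let $\lambda_k=1$, $\ell\ge144$, $N\ge1$ and $24(N+1)<\ell^{3/2}$. Then $\Wb>1/(4\alpha(N+1))$.
\end{theorem}
\begin{IEEEproof}
For $N<\sqrt\ell$ this follows from Theorem~\ref{thm:rot}. Otherwise put $m=\lceil\sqrt\ell\rceil\le N$, $\vartheta=\pi/(2m)$ and $\eta=12/\sqrt\ell\le1$. On $\R^3$, with coordinates $(a,w,h)$, let
\begin{gather*}
f=\tfrac\ell2h^2,\qquad g=\mathrm 1_H+\max\{\ip\xi\cdot,0\},\\
H=\{h\cos\vartheta\le w\sin\vartheta\},\\
\xi=\Big(\frac A{2(N+1)},\frac1{2(N+1)},-\eta\Big).
\end{gather*}
Start at $x_0=(A,0,-1)$, where $A$ is large. Then \eqref{eq:normal} holds and $R^2=A^2+1$.

First run DRS with $\hat g=\mathrm 1_H+\ip\xi\cdot$ in place of $g$. The last two coordinates do not depend on $A$. The first coordinate contributes $\xi_1(A-(k+1)\xi_1)$ to $\ip\xi{z_k}$. This contribution falls by $\xi_1^2$ at each step and equals $A^2/(4N+4)$ at $k=N$. So for large $A$ we have $\ip\xi{z_k}>0$ for all $k\le N$. Then $g=\hat g$ near each $z_k$, and the run is also the run for $g$. For large $A$ the smallest value of $F(z_k)$, $k\le N$, occurs at $k=N$.

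Write $x_k=(a_k,w_k,h_k)$ and $\zeta_k=w_k+i(h_k-\eta)$. Let $P$ be the projection onto the half-plane defined by $H$ in the variable $w+ih$. Then $\zeta_{k+1}=T\zeta_k$, where
\[
T\zeta=i\,\mathrm{Im}\,\zeta-i\kappa+P(\bar\zeta+2i\kappa-\xi_2),\quad\kappa=\frac{\mathrm{Im}\,\zeta+\eta}{1+\ell}.
\]
The map $T$ is a DRS map in translated coordinates, so it is nonexpansive. Compare it with $T_0\zeta=i\,\mathrm{Im}\,\zeta+P\bar\zeta$, for which $|T\zeta-T_0\zeta|\le3|\kappa|+\xi_2$.

If $\arg\zeta\in[-\pi/2,-\vartheta]$, then $P\bar\zeta=(\bar\zeta+e^{2i\vartheta}\zeta)/2$, and so $T_0\zeta=e^{i\vartheta}\zeta\cos\vartheta$. Starting from $\zeta_0=-i(1+\eta)$, we get
\[
T_0^m\zeta_0=(1+\eta)\cos^m\vartheta\ge1+\eta-\frac{\pi^2}{4m}.
\]
Along this orbit of $T_0$ we have $|\kappa|\le1/\ell$. Nonexpansiveness of $T$ therefore gives $|\zeta_m-T_0^m\zeta_0|\le m(3/\ell+\xi_2)$. Since $P$ never decreases the real part, $w_{k+1}\ge w_k-\xi_2$ for all $k$. Hence
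\[
w_{N+1}\ge1+\eta-\frac{\pi^2}{4m}-\frac{3m}\ell-\frac12\ge\frac12+\frac6{\sqrt\ell},
\]
where we used $\sqrt\ell\le m\le\frac{13}{12}\sqrt\ell$. The second coordinate of $z_N$ is $w_{N+1}$, and $\frac\ell2h^2-\eta h\ge-\eta^2/(2\ell)$ for every $h$. Thus
\[
F(z_N)\ge\frac{A^2+1}{4(N+1)}+\frac3{(N+1)\sqrt\ell}-\frac{72}{\ell^2},
\]
which exceeds $R^2/(4N+4)$ by the assumption on $N$.
\end{IEEEproof}

\section{Optimizing the Step Size and Relaxation Parameter}

We now combine the upper and lower bounds. Below, $W_N$ stands for either $\Wb$ or $\Wl$. We first locate the end of the transient.

\begin{theorem}\label{thm:cutoff}
Fix $\lambda_k=\lambda\in(0,2)$ and $\varepsilon\in(0,1)$, and let $\ell\to\infty$. Then, uniformly over $N\ge1$ in each range,
\[
4\alpha(1+\lambda N)W_N\to
\begin{cases}
1,&\lambda N\ge(1+\varepsilon)\ell\log\ell,\\
\infty,&\lambda N\le(1-\varepsilon)\ell\log\ell.
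\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:tau}, $\tau=(1+o(1))\ell\log\ell$. In the first range, $\lambda N-\tau\ge\varepsilon\lambda N/3$ for large $\ell$. By Lemma~\ref{lem:drift} and Theorem~\ref{thm:upper}, the quantity then lies between $1$ and $1+O(M/N)=1+O(1/\log\ell)$. In the second range Theorem~\ref{thm:rot} applies for large $\ell$. It bounds the quantity below by
\[
\tfrac4{33}\min\{1,\lambda\}\,\ell^{\,1-(1-\varepsilon)\ell/(\ell-1)},
\]
which tends to infinity.
\end{IEEEproof}

This suggests taking the largest step whose transient ends just before iteration $N$. The next theorem confirms that choice and proves \eqref{eq:main}.

\begin{theorem}\label{thm:opt}
Let $N\to\infty$ and $\varepsilon_N=(\log N)^{-1/4}$.

(a) For each fixed $\lambda_k=\lambda\in(0,2)$,
\[
\inf_{\alpha>0}W_N=(1+o(1))\frac{L_f\log N}{4\lambda^2N^2}.
\]
This asymptotic value is attained by
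\begin{align}\label{eq:alpha}
\alpha=(1-\varepsilon_N)\frac{\lambda N}{L_f\log N}.
\end{align}

(b) Over all $\alpha>0$ and all $(\lambda_0,\dots,\lambda_{N-1})\in(0,2]^N$,
\[
\inf W_N=(1+o(1))\frac{L_f\log N}{16N^2}.
\]
This asymptotic value is attained by $\lambda_k=\lambda=2-\varepsilon_N$ and \eqref{eq:alpha}.

The $o(1)$ terms do not depend on $L_f$.
\end{theorem}
\begin{IEEEproof}
For the upper bounds use \eqref{eq:alpha} and write $\varepsilon=\varepsilon_N$. In both parts $2-\lambda\ge\varepsilon$ for large $N$, so $K\le\ell+3/\varepsilon$ and $K/(2-\lambda)=O(N(\log N)^{-3/4})$. For large $N$ it follows that
\[
\tau\le K\log N\le(1-\varepsilon)\lambda N+\frac{3\log N}\varepsilon\le\Big(1-\frac\varepsilon2\Big)\lambda N.
\]
Also $M=O(\ell/\varepsilon)$. The ratio of the second term in \eqref{eq:upper} to the first is thus $O(1/(\varepsilon^3\log N))=O(\varepsilon)$. Hence
\[
\Wl\le(1+O(\varepsilon))\frac{L_f\log N}{4\lambda^2N^2}.
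\]

For the lower bounds put $\bar\lambda=\lambda$ in (a) and $\bar\lambda=2$ in (b), so that $\Lambda\le\bar\lambda N$. Let
\[
\ell_N=1+\frac{\bar\lambda N}{\log N-2\log\log N}.
\]
If $\ell\le\ell_N$, Lemma~\ref{lem:drift} gives
\[
\Wb\ge\frac{L_f}{4\ell_N(1+\bar\lambda N)}=(1-o(1))\frac{L_f\log N}{4\bar\lambda^2N^2}.
\]
If $\ell>\ell_N$ and $N$ is large, Theorem~\ref{thm:rot} applies and gives $\Wb\ge L_f(\log N)^2/(33N(N+1))$, which is larger still. Since $\Wb\le\Wl$, both parts follow.
\end{IEEEproof}

It remains to account for the dependence of $R$ on $\alpha$. Suppose that $x_0=\hat y+\alpha\hat u$ is formed from primal and dual guesses, about which we know only that
\[
\|\hat y-y_\star\|\le D,\qquad\|\hat u-\nabla f(y_\star)\|\le U.
\]
The possible vectors $x_0-x_\star$ fill the ball of radius $D+\alpha U$. The worst-case error over such data is therefore exactly $(D+\alpha U)^2W_N$.

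\begin{theorem}\label{thm:DU}
There is an absolute constant $N_0$ such that the following holds for all $N\ge N_0$, $D>0$ and $U\ge0$. Let
\[
E=\max\Big\{\frac{DU}N,\ \frac{L_fD^2\log N}{N^2}\Big\}.
\]
Every $\alpha>0$ and every schedule in $(0,2]^N$ give $(D+\alpha U)^2\Wb\ge E/17$. The choice
\[
\lambda_k=1,\qquad\alpha=\min\Big\{\frac DU,\ \frac N{2L_f\log N}\Big\},
\]
with $D/0=\infty$, gives $(D+\alpha U)^2\Wl\le3E$.
\end{theorem}
\begin{IEEEproof}
For the lower bound, combine $(D+\alpha U)^2\ge4\alpha DU$ with Lemma~\ref{lem:drift}, and $(D+\alpha U)^2\ge D^2$ with Theorem~\ref{thm:opt}(b).

For the stated choice, $\ell\le N/(2\log N)$. Hence $\tau\le N/2+3\log N$ for large $N$, and $M=o(N)$, uniformly in $D$, $U$ and $L_f$. Theorem~\ref{thm:upper} gives $\Wl\le(1+o(1))/(4\alpha N)$. Since $D+\alpha U\le2D$, the error is at most $(1+o(1))D^2/(\alpha N)\le(2+o(1))E$.
\end{IEEEproof}

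\begin{remark}
In this setting \eqref{eq:source} never certifies less than $L_fD^2/(2N+2)$. Theorem~\ref{thm:DU} improves on that order exactly when $U/(L_fD)\to0$. If $U$ is comparable to $L_fD$, no choice in our parameter family beats the order $L_fD^2/N$.
\end{remark}

\begin{remark}
Like \eqref{eq:source}, our lower bounds concern the points $z_k$ themselves. The standard ergodic estimates \cite{DY2} show that averaging removes the logarithm. Indeed, let $\lambda_k=\lambda\in(0,2)$, and let $\bar y,\bar z$ be the means over $0\le k<N$ in the normalized system. By \eqref{eq:fejer}, $f(\bar y)+g(\bar z)\le R^2/(2\lambda N)$ and $\|\bar z-\bar y\|\le2R/(\lambda N)$. Adding \eqref{eq:descent} at the two points $\bar y\pm(\bar z-\bar y)$ gives $f(\bar z)\le2f(\bar y)+\ell\|\bar z-\bar y\|^2$. In the original variables,
\[
F(\bar z)-F_\star\le\frac{R^2}{\alpha\lambda N}+\frac{4L_fR^2}{\lambda^2N^2}.
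\]
So after optimal tuning, the worst case of the best iterate exceeds that of the average by a factor of order at least $\log N$.
\end{remark}

\section{Conclusion}

For convex problems whose first term is smooth, a constant step size and predetermined relaxation parameters in $(0,2]$ can bring the worst-case error of the DRS iterates down to $(1+o(1))L_fR^2\log N/(16N^2)$, and no lower. The optimal step balances a slow drift against a weakly damped rotation. It requires knowledge of $N$ and $L_f$, and its full benefit requires a good estimate of $\nabla f(y_\star)$. Our proof approaches the limiting constant slowly, with relative error $O((\log N)^{-1/4})$, so for moderate $N$ the explicit bounds of Theorems~\ref{thm:res} and~\ref{thm:upper} are the ones to use. The lower bounds do not cover varying step sizes, adaptive parameters, or relaxation parameters above two. We leave open whether such long relaxation steps can remove the logarithm at a constant step size.

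\end{document}
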